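# Estimating Matrix Rigidity over Data Streams (How to Pull Rank)

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Hamming norm of the difference of two data streams counts the items on which they disagree. We ask the corresponding question for many streams: how many counts must be corrected so that all the streams become linear combinations of $r$ unknown patterns? With one stream per row of an $n\times n$ matrix, the answer is the rigidity of the matrix, its Hamming distance to rank $r$. We show that, over every field, a linear sketch of $\mathrm{poly}(r,1/\epsilon,\log n)$ counters determines the rigidity within a factor $1\pm\epsilon$ with probability $2/3$. For integer entries bounded by $U$, this gives a one-pass algorithm under insertions and deletions that uses $\mathrm{poly}(r,1/\epsilon,\log nU)$ bits, for rank over $\mathbb R$, $\mathbb C$ or a fixed finite field. The result extends to tensors of any fixed order. The polynomials have high degree, and extracting the estimate takes time exponential in a polynomial of the sketch size.

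**Index Terms**—Data stream analysis, Hamming norm, matrix rigidity, linear sketches, data reduction.

## 1 Introduction

Cormode, Datar, Indyk, and Muthukrishnan [9] proposed the Hamming norm $|a|_H=|\{i: a_i\ne0\}|$ as a tool for auditing data streams. Their $l_0$ sketch is linear, so it estimates $|a-b|_H$, the number of discrepancies between two streams that ought to be equal. It handles any other linear relation in the same way, provided that the coefficients are known.

An auditor with many streams may know only that relations exist. Suppose that $n$ monitors count $n$ items, and let $A_{ij}$ be the count of item $j$ at monitor $i$. If every monitor sees some combination of $r$ underlying sources, then $A$ should have rank at most $r$. The least number of faulty counters that explains the data is

$$R_r(A)=\min\{|A-B|_H:\ \operatorname{rank}B\le r\}.$$

This is the *rigidity* of $A$ [25]. The case $r=0$ is the Hamming norm.

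Can $R_r(A)$ be estimated in polylogarithmic space? That is too little to hold one of the patterns, or even one bit per stream. We show that it nevertheless suffices. The contributions are as follows, for $1\le r\le n$ and $1/n\le\epsilon\le1/2$.

1. A sketch of $O(r^{12}\epsilon^{-10}\log^{16}n)$ counters that determines $R_r(A)$ within a factor $1\pm\epsilon$, with probability $2/3$ (Theorem 2).
   - It multiplies $A$ on both sides by random 0/1 matrices, so sketches can be updated, added and subtracted.
   - It works over every field. For integer data, the field may be chosen after the stream has ended.
   - It yields a small explicit weighted matrix with nearly the same rigidity as $A$, for all ranks up to $r$ at once.
2. A one-pass algorithm for integer entries bounded by $U$, for rank over $\mathbb R$, $\mathbb C$ or a fixed finite field. It uses $\mathrm{poly}(r,1/\epsilon,\log nU)$ bits, including its random seed and its final computation (Theorem 3).
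3. The corresponding results for the Hamming distance to tensor rank $r$, for tensors of any fixed order (Theorem 4).

We are not aware of an earlier streaming algorithm that approximates $R_r$ in $o(n)$ space for any $r\ge1$. Our results are theoretical. We have not optimized the exponents, and we report no experiments.

Section 2 motivates the problem and Section 3 covers earlier work. Section 4 collects tools, Section 5 gives the sketch and its analysis, Section 6 records some limits, and Section 7 concludes.

## 2 Motivating the Distance to Low Rank

### 2.1 Auditing with Unknown Relations

Consider three streams with counts $(1,2,3)$, $(2,4,6)$ and $(3,6,7)$. Every pair differs in every position, so pairwise Hamming distances suggest that they are unrelated. Yet changing the 7 to a 9 makes them proportional, and $R_1=1$. The Hamming norm suits this task because a broken counter costs one unit however wrong its value is. In a least squares fit, a single broken counter can dominate the residual.

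### 2.2 Why Fitting the Sketches Fails

One might sketch every stream as in [9] and choose the low rank fit that minimizes the estimated error. This fails already for two streams.

The estimator of [9] is a median of the magnitudes of the sketch entries, raised to a small power and rescaled. Let $y,z\in\mathbb R^m$ be the sketches of two nonzero streams, with $m$ odd, and put $\lambda=z_1/y_1$. Let $x$ agree with $y$ in the first coordinate and in half of the others, and with $z/\lambda$ in the rest. The rank one pair $(x,\lambda x)$ matches each of $y$ and $z$ in a majority of coordinates. Both estimated errors are therefore zero, whatever the streams were. We need a reduction that is accurate for all fits simultaneously.

## 3 Prior Work

### 3.1 Hamming Norms and Residuals in Streams

The $l_0$ sketch builds on Indyk's stable sketches [13]. Flajolet and Martin [10] had treated nonnegative counts, and Kane, Nelson, and Woodruff [15] later gave nearly optimal space bounds for the Hamming norm.

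The closest results concern other error measures. Andoni and Nguyen [2] estimated the *Frobenius* distance to rank $r$ from a small two-sided sketch. Li, Lin, and Woodruff [20] proved that $\Theta(r^2/\epsilon^4)$ is the right size for such sketches. These results rest on Euclidean projections and singular values.

Charikar and Waingarten [6] gave a polylogarithmic linear sketch for the $\ell_p^p$ cost of the best single center, for $1\le p\le2$. They extended it to clustering in insertion-only streams. Song, Woodruff, and Zhong [24] gave streaming algorithms for entrywise $\ell_1$ low rank approximation. These output the factors, so their space is at least linear in $n$. Clarkson and Woodruff [7] studied the problem of deciding in a stream whether $R_r(A)=0$.

### 3.2 Approximating Rigidity

With the whole matrix in memory, Bringmann, Kolev, and Woodruff [4] obtained an $O(r^2)$ approximation. For fixed $r$, Ban et al. [3] gave approximation schemes over small finite fields, and Cohen-Addad et al. [8] gave one over the reals. Fomin et al. [11] gave an exact reduction to a smaller matrix whose size grows with the number of corrections.

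### 3.3 Ideas That We Borrow

Section 5.1 follows the sensitivity sampling framework of Langberg and Schulman [19]. It uses the projection argument of Varadarajan and Xiao [26] and the minimum norm base of Fujishige [12]. Its random tests are in the style of [18], and replacing an unknown factor by its sketch is a device from [3].

Subsampling followed by hashing is familiar from [14], and sketching the sketches of rows appears in [6]. Sampling by a combinatorial measure of importance is used for graphs in [1] and for codes in [16].

The main new step is in Sections 5.2 and 5.3. We read a row's importance from a chain of subspaces, in such a way that adding less important rows does not change the reading.

## 4 Preliminaries

### 4.1 Data Stream Model

The matrix $A$ starts at zero, and an update $(i,j,\Delta)$ adds $\Delta$ to $A_{ij}$. Updates have either sign and arrive in any order. Rectangular matrices are padded with zeros. Ranks and subspaces are over an arbitrary field $\mathbb F$.

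### 4.2 Distances to Subspaces

We allow positive integer column weights $c_j$, and write $|x|=\sum_{j:x_j\ne0}c_j$. A *candidate* is a subspace $V$ of row vectors with $\dim V\le r$. Put

$$d(x,V)=\min_{v\in V}|x-v|,\qquad \operatorname{cost}(V)=\sum_i d(A_i,V),$$

where $A_i$ is row $i$. The function $d(\cdot,V)$ is subadditive and is unchanged by nonzero scaling. The minimum of $\operatorname{cost}(V)$ over candidates is the weighted rigidity.

The *sensitivity* $\sigma_i$ is the maximum of $d(A_i,V)/\operatorname{cost}(V)$ over candidates of positive cost, and is zero if $A_i=0$. The maximum exists because the ratio takes finitely many values. Taking $V=\{0\}$ shows that nonzero rows have $\sigma_i>0$. For every candidate,

$$d(A_i,V)\le\sigma_i\operatorname{cost}(V).\tag{1}$$

### 4.3 Tools

**Fact 1** [21]. For a set system of VC dimension $D$, take $O(\eta^{-2}(D+\log(1/\delta)))$ independent samples from a distribution. With probability $1-\delta$, every set has empirical frequency within $\eta$ of its probability.

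**Fact 2** [23]. Over any field, $s$ polynomials of degree at most $D$ in $\nu$ variables have at most $(sD+1)^\nu$ zero patterns. A zero pattern is the set of those polynomials that vanish at a given point.

**Fact 3** [22]. Suppose that a branching program with $2^S$ states reads $t\le 2^S$ blocks of $S$ random bits, once each and in order. There is a generator with seed length and working space $O(S\log t)$ whose output changes the law of the final state by at most $2^{-S}$ in total variation.

A *probe* with densities $\theta_j\in[0,1]$ is a vector $g$ of independent 0/1 entries with $\Pr[g_j=1]=\theta_j/2$.

**Lemma 1.** *Let $z_j$ be vectors, let $W$ be a subspace, and put $\mu=\sum_{j:z_j\notin W}\theta_j$. Then $\Pr[\sum_jg_jz_j\notin W]$ is at most $\mu$. It is at least $1/4$ if $\mu\ge1$.*

**Proof.** The upper bound is a union bound. For the lower bound, generate $g$ by activating each $j$ with probability $\theta_j$ and tossing a fair coin for each active index. Some $j$ with $z_j\notin W$ is active with probability at least $1-e^{-\mu}\ge1/2$. Given all other choices, at most one outcome of its coin puts the sum in $W$. □

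We also use a consequence of the Chernoff bound. Suppose that, as long as some condition holds, each of $t$ successive trials succeeds with conditional probability at least $1/4$. Suppose also that the condition cannot survive more than $t/8$ successes. Then

$$\Pr[\text{the condition holds throughout}]\le e^{-t/32}.\tag{2}$$

## 5 Our Rigidity Computation

We first show that a sample of rows, drawn according to sensitivity, preserves the cost of every candidate. We then obtain a noisy version of such a sample from a linear sketch. Applying this reduction to the rows and then to the columns gives the result.

In Sections 5.1–5.3, $N\ge2$ is an upper bound on the number of rows, the total column weight, $r$, and $1/\epsilon$. We fix a failure probability $\delta>0$, on which constants may depend.

### 5.1 Sampling Rows

**Lemma 2.** $\sum_i\sigma_i\le2r+1$.

**Proof.** Let $B$ be an optimal approximation of rank at most $r$. Put $e_i=|A_i-B_i|$ and $R=\sum_i e_i$. Choose a probability distribution on the sets of indices whose rows form a basis of the row space of $B$. Let $x_i$ be the probability that $i$ is in the basis, and choose the distribution to minimize $\sum_i x_i^2$. Note that $\sum_i x_i\le r$.

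In any basis of positive probability, the expansion of $B_i$ uses only rows $B_j$ with $x_j\le x_i$. Otherwise we could move a little probability to the basis with $j$ exchanged for $i$, and reduce $\sum_i x_i^2$. Subadditivity and averaging over the basis give

$$d(B_i,V)\le\sum_{j:x_j\le x_i}x_j\,d(B_j,V)\le x_i\sum_jd(B_j,V)\le x_i(\operatorname{cost}(V)+R).$$

Since $R\le\operatorname{cost}(V)$ and $d(A_i,V)\le e_i+d(B_i,V)$, we get $\sigma_i\le e_i/R+2x_i$. The first term is omitted if $R=0$. □

A candidate is described by $r$ long vectors, but few candidates behave differently on the rows of $A$. Call $V$ and $V'$ *close* if, for every $i$, each of $d(A_i,V)$ and $d(A_i,V')$ is at most $1+\epsilon$ times the other.

**Lemma 3.** *There is a family $\mathcal V$ of candidates, with $\log|\mathcal V|=O(r^3\epsilon^{-2}\log^3N)$, such that every candidate is close to a member of $\mathcal V$.*

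**Proof.** Take a maximal family in which no two members are close. It is finite, and it suffices to bound its size.

Extend scalars to an infinite field. This preserves each $d(A_i,V)$, because agreement with a vector of $V$ on given coordinates is the solvability of a linear system. Put $\eta=\epsilon/60$, and fix a finite set $\Omega$ of at least $1/\eta$ scalars.

For each power of two $s\le N$, a *test at scale $s$* is a random column $q$ with independent entries. Entry $j$ is uniform in $\Omega$ with probability $1-e^{-c_j/s}$, and is zero otherwise. For every $x$,

$$1-e^{-|x|/s}-\eta\le\Pr[xq\ne0]\le1-e^{-|x|/s}.$$

Let $G_s$ consist of $k=O(\eta^{-2}(r+\log N))$ independent tests at scale $s$, and define

$$\phi_{i,s}(V)=\frac1k\min_{v\in V}|(A_i-v)G_s|_H.$$

Fix $V$ and $i$, and let $X$ be the span of $V$ and $A_i$. The sets $\{q:xq=0\}$, for $x\in X$, have VC dimension at most $r+1$, since shattered columns define linearly independent functionals on $X$. By Fact 1 and a union bound, with probability at least $1/2$,

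$$\bigl|\phi_{i,s}(V)-(1-e^{-d(A_i,V)/s})\bigr|\le2\eta\quad\text{for all }i,s.\tag{3}$$

We may therefore fix tests for which (3) holds for at least half of the family.

These members have distinct tables $(\phi_{i,s})$. Indeed, suppose that two have the same table, and that their distances from some row are $d<d'$. Choose $s$ with $s\le d'<2s$. Then

$$4\eta\ge e^{-d/s}-e^{-d'/s}\ge e^{-2}(d'-d)/d',$$

which gives $d'\le(1+\epsilon)d$. The two members would thus be close.

It remains to count tables. Let $Y$ be a matrix with $r$ rows that span $V$, and regard the entries of all the $YG_s$ as $\nu=O(rk\log N)$ variables. The value $\phi_{i,s}(V)$ is determined by the ranks of the submatrices of $\binom{YG_s}{A_iG_s}$, and so by which of its minors vanish. There are at most $(k+1)^{r+1}$ minors for each pair $(i,s)$, each of degree at most $r$. By Fact 2, the logarithm of the number of tables is $O(\nu(\log N+r\log k))=O(r^3\epsilon^{-2}\log^3N)$. □

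**Lemma 4.** *There is $K=O(r^3\epsilon^{-4}\log^3N)$ with the following property. Keep each nonzero row independently with probability $p_i\ge\min(1,K\sigma_i)$, and give it weight $1/p_i$. With probability $1-\delta/4$, the weighted cost of the sample is $(1\pm O(\epsilon))\operatorname{cost}(V)$ for every candidate $V$.*

**Proof.** Fix $V\in\mathcal V$. The sampled cost has mean $\operatorname{cost}(V)$. By (1), each of its nonconstant terms is at most $\operatorname{cost}(V)/K$. It therefore deviates by more than $\epsilon\operatorname{cost}(V)$ with probability at most $2e^{-\epsilon^2K/3}$.

Take a union bound over $\mathcal V$. Passing to a close candidate changes both the true and the sampled cost by a factor of at most $1+\epsilon$. □

### 5.2 Finding the Sensitive Rows

We cannot store whole rows, so we must recognize the sensitive ones from short summaries. Let $\Lambda=\lceil C\log N\rceil$ for a large constant $C$, and put $h=64r\Lambda^2$. We take $C$ large enough that $2^\Lambda\ge16hN$.

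**Definition 1.** The *screening matrix* $Q$ has $h$ independent columns. For each $a=0,\dots,\Lambda-1$, it has $\Lambda$ blocks of $64r$ probes with densities $\theta_j=\min(1,c_j2^{-a})$. Write $Z=AQ$, with rows $z_i\in\mathbb F^h$.

**Lemma 5.** *With probability $1-\delta/4$, for every nonzero row $A_i$ there is a subspace $W_i\subseteq\mathbb F^h$ such that $z_i\notin W_i$ and at most $512r/\sigma_i$ rows of $Z$ lie outside $W_i$.*

**Proof.** Let $V$ attain $\sigma_i$, put $D=d(A_i,V)\ge1$, and choose $a$ with $2^a\le D<2^{a+1}$. Consider one block $G$ at this scale, and reveal its columns in order.

Suppose that some $x=A_i-v$, with $v\in V$, is annihilated by all columns so far. Since $|x|\ge2^a$, Lemma 1 shows that the next column fails to annihilate $x$ with probability at least $1/4$. When that happens, the dimension of the common kernel inside $V+\mathbb FA_i$ falls. This can occur at most $r+1$ times. By (2), $\Pr[A_iG\in VG]\le e^{-2r}<1/4$.

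For any row $j$, apply Lemma 1 to the difference between $A_j$ and its nearest point in $V$. This gives

$$\Pr[A_jG\notin VG]\le64r\,2^{-a}d(A_j,V).$$

The expected number of such rows is thus at most $128r\operatorname{cost}(V)/D=128r/\sigma_i$. With probability at least $3/4$, there are at most $512r/\sigma_i$ of them.

So the block has both properties with probability at least $1/2$. In that case, let $W_i$ be the set of vectors whose coordinates in this block lie in $VG$. All $\Lambda$ blocks fail with probability at most $2^{-\Lambda}$, and we take a union bound over $i$. □

The subspaces $W_i$ are unknown to the algorithm. We replace them by subspaces that can be computed from a sketch.

**Definition 2.** For each $l=0,\dots,\Lambda$, draw $\Lambda$ groups of $8h$ probes $g$, indexed by the rows of $A$, with all densities $2^{-l}$. For each group, form the span of its vectors $gZ$. Let $F_l$ be the intersection of these $\Lambda$ spans. The *level* $\ell(z)$ of $z\in\mathbb F^h$ is the least $l$ with $z\notin F_l$, or $\infty$ if there is none.

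The vectors of level greater than $l$ form the subspace $F_0\cap\dots\cap F_l$. Consequently,

$$\ell(z+z')=\ell(z)\quad\text{whenever }\ell(z')>\ell(z).\tag{4}$$

**Lemma 6.** *Fix $Q$ satisfying Lemma 5, and put $\gamma=2^{14}rh$. With probability $1-\delta/4$:*

*(a) for every $l\le\Lambda$, at most $2\Lambda2^l$ rows of $Z$ have level at most $l$;*

*(b) for every nonzero row $A_i$, the level $\ell(z_i)$ is finite and $\sigma_i\le\gamma2^{-\ell(z_i)}$.*

**Proof.** (a) Reveal the probes of a group in order. While at least $2^l$ rows lie outside the current span, the next probe enlarges it with probability at least $1/4$. The span can grow at most $h$ times. By (2), fewer than $2^l$ rows remain outside it, except with probability $e^{-h/4}$.

A union bound covers all groups. Then at most $\Lambda2^l$ rows lie outside $F_l$, and summing over the levels up to $l$ proves (a).

(b) Let $k_i$ be the number of rows outside $W_i$, so that $1\le k_i\le N$. Take the least $l$ with $2^l\ge16hk_i$, and note that $l\le\Lambda$. By Lemma 1, the span of a group at this level lies inside $W_i$ with probability at least $1-8hk_i2^{-l}\ge1/2$.

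Except with probability $2^{-\Lambda}$, we therefore have $F_l\subseteq W_i$, and so $z_i\notin F_l$. Hence

$$2^{\ell(z_i)}\le2^l<32hk_i\le\gamma/\sigma_i.$$

Take a union bound over $i$. □

### 5.3 Creating the Row Sketch

Let $\kappa$ be the power of two in $[K\gamma,2K\gamma)$, and put $\pi_l=\min(1,\kappa2^{-l})$. Let $b=\Theta(r\Lambda^2\kappa/\epsilon)$ be a power of two, with a sufficiently large implied constant.

For each $l=0,\dots,\Lambda$, we build a table of $b$ buckets. Independently for each table, each row index is picked with probability $\pi_l$ and placed in a uniformly random bucket.

The matrix $P$ has one row for each probe of Definition 2. It also has one row for each bucket, namely the indicator vector of the bucket's members. Its number of rows is

$$m=(\Lambda+1)(b+8h\Lambda)=O(r^6\epsilon^{-5}\log^8N).$$

The columns of $P$ are independent, and their law depends on neither $A$ nor the column weights.

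The procedure in Fig. 1 assigns weights to the rows of $PA$ while looking only at $PAQ$.

```
Weights(PAQ):
  compute F_0, ..., F_Λ from the probe rows of PAQ
  give every probe row weight 0
  for l = 0 to Λ, for each bucket k of table l:
    if row k of PAQ has level exactly l then w[k] = 1/π_l
    else w[k] = 0
  return w
```

*Fig. 1. Selecting and weighting the buckets.*

**Theorem 1.** *Each weight $w_k$ is zero or a power of two between $1$ and $2^\Lambda$. With probability $1-\delta$, simultaneously for every candidate $V$,*

$$\sum_kw_k\,d((PA)_k,V)=(1\pm O(\epsilon))\sum_id(A_i,V).$$

**Proof.** The first claim is immediate. Fix $Q$ and the probes so that Lemmas 5 and 6 hold. The levels are now fixed, and the tables are independent of them.

Define the *ideal sample* to contain the nonzero row $i$, with weight $1/\pi_{\ell(z_i)}$, if $i$ is picked in table $\ell(z_i)$. These events are independent. By Lemma 6(b), each has probability at least $\min(1,K\sigma_i)$. Lemma 4 therefore applies to the ideal sample, and it remains to compare that sample with the buckets.

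Call a row picked in table $l$ *visible* if its level is at most $l$. Call a picked row *crowded* if its bucket contains a visible row other than itself. We claim that, in each bucket of table $l$, the ideal and actual contributions to the cost differ by at most

$$\frac1{\pi_l}\sum_{j\text{ crowded in the bucket}}d(A_j,V).\tag{5}$$

There are three cases.

- *No member is visible.* The sum of the members' vectors $z_j$ has level greater than $l$, so both contributions are zero.
- *Exactly one member $i$ is visible.* By (4), the bucket has level $\ell(z_i)$. If this is less than $l$, both contributions are zero. If it equals $l$, the contributions are $d(A_i,V)/\pi_l$ and $d(A_i+\sum_jA_j,V)/\pi_l$, where $j$ runs over the other members. These members are all crowded, and subadditivity gives (5).
- *At least two members are visible.* Every member is crowded, and both contributions lie between zero and (5).

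By (1), the total difference is at most $E\cdot\operatorname{cost}(V)$, where

$$E=\sum_l\frac1{\pi_l}\sum_{j\text{ crowded in table }l}\sigma_j.$$

The random variable $E$ does not depend on $V$. By Lemma 6(a), a given row is picked and crowded in table $l$ with probability at most

$$\pi_l\cdot\frac{2\Lambda2^l\pi_l}{b}\le\pi_l\cdot\frac{2\Lambda\kappa}{b}.$$

Lemma 2 now bounds the mean of $E$ by $(\Lambda+1)(2r+1)\,2\Lambda\kappa/b$, which is at most $\delta\epsilon/4$ by the choice of $b$. Markov's inequality gives $E\le\epsilon$ with probability $1-\delta/4$. Adding the four failure probabilities completes the proof. □

### 5.4 Sketching Both Sides

The matrix $PA$ still has $n$ columns. We shorten it by applying Theorem 1 to its transpose. For row weights $w$ and column weights $w'$, write

$$R_r(M;w,w')=\min_{\operatorname{rank}B\le r}\ \sum_{k,k':\,M_{kk'}\ne B_{kk'}}w_kw'_{k'}.$$

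**Theorem 2.** *Let $1\le r\le n$ and $1/n\le\epsilon\le1/2$. There are independent random 0/1 matrices $P,Q,P'$, whose laws depend only on $n,r,\epsilon$, with the following property. For every field $\mathbb F$ and every $A\in\mathbb F^{n\times n}$, the sketch*

$$\bigl(PAQ,\ \ M=PAP'^{\,T}\bigr)$$

*has $O(r^{12}\epsilon^{-10}\log^{16}n)$ entries. From it alone, a randomized procedure computes weights $w,w'$ such that, with probability at least $0.9$,*

$$R_t(M;w,w')=(1\pm\epsilon)R_t(A)\quad\text{for all }0\le t\le r.$$

**Proof.** Take $\delta=1/20$. Draw $P,Q$ with $N=n$ and unit column weights, and compute $w$ from $PAQ$. Minimizing both sides of Theorem 1 over subspaces of dimension at most $t$ gives

$$R_t(PA;w,\mathbf 1)=(1\pm O(\epsilon))R_t(A).$$

Let $A'$ be $(PA)^T$ with the columns of weight zero removed, and give the remaining columns their weights $w_k$. It has $n$ rows and total column weight at most $N'=m2^\Lambda=n^{O(1)}$.

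The law of the row sketch does not depend on the column weights. So $P'$ can be drawn in advance with parameter $N'$, independently of $P$ and $Q$. The matrix $P'A'$ is then a submatrix of $M^T$.

The screening matrix $Q'$ for $A'$ does depend on $w$, but it can be drawn after the stream has ended. The procedure draws it, forms $(P'A')Q'$, and computes $w'$ as in Fig. 1. Theorem 1 applied to $A'$ gives

$$R_t(M;w,w')=(1\pm O(\epsilon))R_t(PA;w,\mathbf 1).$$

Rescaling $\epsilon$ by a constant finishes the proof. □

### 5.5 Computation in the Streaming Model

**Theorem 3.** *Let $r,\epsilon$ be as in Theorem 2. Suppose that the entries of $A$ are integers of magnitude at most $U$ throughout the stream, and let $\mathbb F$ be $\mathbb R$, $\mathbb C$ or a fixed finite field. There is a one-pass algorithm that outputs $(1\pm\epsilon)R_r(A)$ with probability at least $2/3$. It uses $O(r^{12}\epsilon^{-10}\log^{17}n\cdot\log nU)$ bits during the stream, and space polynomial in this quantity at the end.*

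**Proof.** The update $(i,j,\Delta)$ adds to the sketch $\Delta$ times the outer product of column $i$ of $P$ and row $j$ of $[Q\mid P'^{\,T}]$. Every counter has magnitude at most $n^2U$, so the sketch occupies $S=O(r^{12}\epsilon^{-10}\log^{16}n\cdot\log nU)$ bits.

To store the random matrices, we follow Indyk's use of Fact 3 [13]. All probabilities in their construction are dyadic. The final sketch does not depend on the order of the updates.

With $Q$ and $P'$ fixed, the sketch is a sum over $i$ of terms that depend only on column $i$ of $P$. A program with $O(S)$ bits of state can compute it while reading these independent columns once each. We may thus generate them from a seed of $O(S\log n)$ bits, with a negligible change in the law of the sketch. Now fix that seed and argue in the same way for the rows of $[Q\mid P'^{\,T}]$. The decoding procedure sees only the sketch, so its success probability also changes negligibly.

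The weights are found by Gaussian elimination. To evaluate $R_r(M;w,w')$, enumerate the sets of entries to be corrected. For each set, decide whether some product $XY$ with inner dimension $r$ agrees with $M$ on all other entries.

Over a fixed finite field, this is an exhaustive search. Over $\mathbb R$, it is a sentence in the existential theory of the reals, which is decidable in polynomial space [5]. Over $\mathbb C$, separate real and imaginary parts. □

For other fields, such as $\mathbb Q$, Theorem 2 still produces a small instance with nearly the same answer. We make no claim about solving that instance.

### 5.6 Computing over Multiway Streams

Counts are often indexed by more than two attributes, such as monitor, address and hour. For an array $T$ with $q$ indices, each ranging over $n$ values, let $R_r(T)$ be its Hamming distance to a sum of $r$ outer products of $q$ vectors.

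**Theorem 4.** *Fix $q\ge2$, and let $r,\epsilon$ be as in Theorem 2. Over every field, a linear sketch with $O((r^6\epsilon^{-5}\log^8n)^q)$ counters determines $R_r(T)$ within a factor $1\pm\epsilon$, with probability at least $2/3$. For the data and fields of Theorem 3, there is a one-pass algorithm using $\mathrm{poly}(r,1/\epsilon,\log nU)$ bits.*

**Proof.** We reduce the indices one at a time, with independent matrices $P_1,\dots,P_q$ and $\delta=1/(10q)$.

At stage $s$, the first $s-1$ indices have been reduced and weighted. View the array as a matrix whose rows are its slices along index $s$. A column is a pair $(\mathbf k,\mathbf j)$, where $\mathbf k$ lists the reduced indices and $\mathbf j$ lists the later ones. Its weight $c_{\mathbf k}$ is the product of the weights already found, and we discard columns of weight zero. The total column weight is $n^{O(1)}$, because $q$ is fixed.

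The weighted distance to tensor rank $r$ is the minimum of $\operatorname{cost}(V)$ over those $V$ spanned by at most $r$ outer products in the other indices. Theorem 1 preserves the cost of every such $V$. Each stage therefore changes the distance by a factor $1\pm O(\epsilon)$.

Let $m$ and $\Lambda$ denote their largest values over the stages. We store the fully reduced array, which has at most $m^q$ entries. We must also supply the screening data for each stage. At stage $q$, the decoder computes them from this array, as in Theorem 2.

At a stage $s<q$, the densities $\min(1,c_{\mathbf k}2^{-a})$ are not known during the stream. However, each is one of $1,2^{-1},\dots,2^{-(\Lambda-1)}$. For each screening column, each $\mathbf k$, and each of these densities, we draw in advance an independent probe indexed by $\mathbf j$. We store its inner products with the corresponding parts of the array reduced by $P_1,\dots,P_s$.

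Once the weights are known, the decoder selects the right density for each $\mathbf k$ and sums over $\mathbf k$. The resulting screening matrix has exactly the law of Definition 1, because the probes are independent of the earlier weights. This takes at most $m^sh\Lambda=O(m^q)$ counters per stage. Rescaling $\epsilon$ proves the first claim.

For the second claim, the randomness forms $2q-1$ families: the matrices $P_s$ and the probes of the stages $s<q$. With all other families fixed, the sketch is a fixed vector plus a sum of contributions from the independent blocks of the remaining family. The blocks are indexed by index $s$ for $P_s$, and by $\mathbf j$ for the probes. Fact 3 thus applies to each family in turn. The final evaluation is again a family of polynomial systems, solved as in Theorem 3. □

## 6 Limits of the Method

Three simple observations, all over $\mathbb R$, put the result in context.

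**Dependence on the rank.** Any multiplicative estimate of $R_r(A)$ decides whether $A$ has rank at most $r$. For $r\le n/2$, this requires $\Omega(r^2)$ bits [7]. Polynomial dependence on $r$ is therefore necessary.

**Recovering the patterns.** Suppose that $A$ has a single nonzero row $x\in\{0,1\}^n$. Any approximately optimal pattern for $r=1$ determines $x$, so reporting it takes $\Omega(n)$ bits. With $n\cdot\mathrm{poly}(r,1/\epsilon,\log n)$ counters we can store $PA$ itself, and Theorem 1 then identifies nearly optimal patterns.

**Copies in place of combinations.** Suppose that each stream must *equal* one of two patterns. Then even deciding whether any correction is needed takes $\Omega(n)$ bits. Let the first column of $A$ be $(0,1,x_1,\dots,x_{n-2})$, with each $x_i\in\{0,1\}$, and let the other columns be zero. After a further update adds one to $x_i$, the rows take only two values exactly when $x_i$ was zero. This solves the index problem, which needs $\Omega(n)$ bits of one-way communication [17].

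## 7 Concluding Remarks

The Hamming norm can be used to audit many streams without knowing the linear relations among them. For fixed rank and accuracy, a polylogarithmic sketch estimates the least number of corrections, although it is far too small to record the corrections or the relations. The proof depends on the fact that the Hamming norm ignores nonzero scaling. This lets us express importance through membership in subspaces, and such membership survives the addition of less important rows.

The main question left open is the dependence on $r$, which lies between $r^2$ and $r^{12}$ up to logarithmic factors at constant accuracy. It would also be interesting to know whether the same kind of estimate is possible for entrywise $\ell_p$ error with $0<p<2$.
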